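# Sharp Coverage Rates for Ensemble Prediction Intervals on Dynamic Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how estimation error enters the coverage of `EnbPI`, the ensemble prediction interval of Xu and Xie. With $T$ observations, strongly mixing errors and root-mean-square estimation error $\delta$, their bound on the coverage gap is of order $T^{-1/3}+\delta^{2/3}$, up to logarithms. For the same algorithm, with any learner, aggregation function and ensemble size, we prove a bound of order $T^{-1/2}+\min\{\delta^{2/3},\sqrt{\Lambda}\,\delta\}$. Here $\Lambda$ bounds the density of an error given the data used to predict it, and it is a constant in many standard models. A lower bound shows that the dependence on both $\delta$ and $\Lambda$ is sharp. For large mean-aggregated ensembles, $\beta$-mixing data and smooth symmetric noise, we raise the exponent of the estimation error to $2$, which is again sharp. The features may be non-stationary throughout.

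## 1. Introduction

Forecasts of quantities such as wind and solar power are most useful when they come with prediction intervals. The forecaster is often a complex ensemble, and the data are dependent and non-stationary. `EnbPI` (Xu and Xie, 2021) addresses this setting by calibrating on out-of-bag residuals. Its main guarantee, Theorem 1 of that paper, bounds the coverage gap by

$$12(M/2)^{1/3}(\log T/T)^{1/3}+2(L+1)\,\delta^{2/3}.$$

Here $M$ bounds the sum of the strong mixing coefficients of the errors, $L$ is the Lipschitz constant of their distribution function, and $\delta$ is the estimation error.

The second term is the bottleneck. It is of order $T^{-1/3}$ for a parametric learner and $T^{-1/6}$ when $\delta=T^{-1/4}$. A finer treatment of the dependence alone therefore cannot improve the polynomial rate.

**Contribution.** We identify the correct order of the estimation term.

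- We replace $\delta^{2/3}$ by a term linear in $\delta$ when an error cannot be pinned down from the data used to predict it (Theorem 1). The algorithm and the mixing assumption are unchanged, and the first term improves to $T^{-1/2}$.
- We verify this condition for exogenous features with independent, Gaussian or autoregressive errors, and for lagged features under the block bootstrap (Corollaries 1 and 2).
- We prove a matching lower bound (Theorem 2). In particular, $\delta^{2/3}$ cannot be improved without some such condition.
- For mean aggregation and smooth symmetric noise, we obtain a term quadratic in the estimation error (Theorem 3 and Corollary 3).

**Literature Review.** The closest result is in the journal version (Xu and Xie, 2023). It gives the rate $\sqrt{\log T/T}+\delta^{2/3}$ for independent errors and $(\log T)^{2/3}T^{-1/3}+\delta^{2/3}$ under strong mixing. Both versions build on Chernozhukov et al. (2018) and compare empirical distribution functions uniformly. Remark 1 shows that this route cannot improve on $\delta^{2/3}$.

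For split conformal prediction on stationary series, Oliveira et al. (2024) and Barber and Pananjady (2025) bound the coverage loss under $\beta$-mixing, and Zhai et al. (2026) do so under functional dependence. There the predictor is not trained on the calibration data. In `EnbPI`, each residual depends on the other calibration points, and the residuals need not be stationary.

For leave-one-out intervals, Kim et al. (2020) obtain coverage $1-2\alpha$ under exchangeability. Barber et al. (2021) and Steinberger and Leeb (2023) approach $1-\alpha$ for i.i.d. data and stable learners, and Soloff et al. (2024) show that bagging provides stability. Jiang et al. (2026) extend the stability approach to stationary time-series by leaving out a window, and note that it applies to bagged bounded learners. These guarantees rely on the test pair being distributed like the training pairs, which our bounds in terms of $\delta$ do not require.

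*Table 1. Order of the coverage gap.*

| Result | Setting | Gap |
|---|---|---|
| Xu and Xie (2023) | Strongly mixing errors | $(\log T)^{2/3}T^{-1/3}+\delta^{2/3}$ |
| Xu and Xie (2023) | Independent errors | $\sqrt{\log T/T}+\delta^{2/3}$ |
| Theorem 1 | Strongly mixing errors | $T^{-1/2}+\delta^{2/3}$ |
| Theorem 1 | Also a bounded conditional density | $T^{-1/2}+\delta$ |
| Corollary 3 | Independent smooth symmetric errors, exogenous features, mean of $B\ge T$ models of error $\bar\delta$ | $T^{-1/2}+\bar\delta^{2}$ |

## 2. Problem Setup

We observe $Z_t=(X_t,Y_t)$ with

$$Y_t=f(X_t)+\epsilon_t,\qquad t=1,2,\dots \tag{1}$$

The function $f$ is unknown. The errors have a common distribution function $F$, which is $L$-Lipschitz throughout. We predict $Y_{T+1}$ from $Z_1,\dots,Z_T$ and $X_{T+1}$. For the predictors $\hat f_{-i}$ of Section 3, put

$$e_i=\hat f_{-i}(X_i)-f(X_i),\qquad \hat\epsilon_i=|Y_i-\hat f_{-i}(X_i)|=|\epsilon_i-e_i|,\qquad i\le T+1 .$$

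Fix $\alpha\in(0,1)$, and let $\gamma=1-\alpha$ and $k=\lceil\gamma T\rceil$. Let $q(m)$ be the $m$-th smallest of $\hat\epsilon_1,\dots,\hat\epsilon_T$. The prediction interval is $\hat f_{-(T+1)}(X_{T+1})\pm q(k)$. Writing $\operatorname{avg}_i$ for $T^{-1}\sum_{i=1}^T$, define

$$\hat p_{T+1}=\operatorname{avg}_i\mathbf 1\{\hat\epsilon_i>\hat\epsilon_{T+1}\},\qquad \mathrm{Gap}=|\mathbb P(\hat p_{T+1}\le\alpha)-\alpha| .$$

The event $\{\hat p_{T+1}>\alpha\}$ equals $\{\hat\epsilon_{T+1}<q(k)\}$. Our proofs apply equally to the closed interval, that is, to $\{\hat\epsilon_{T+1}\le q(k)\}$.

We use two measures of dependence. The strong mixing coefficient of the errors is

$$a(n)=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|:\ A\in\sigma(\epsilon_{\le t}),\ A'\in\sigma(\epsilon_{\ge t+n}),\ t\ge1\}.$$

The coefficient $\beta(n)$ is the supremum over $t$ of the total variation distance between the law of $(Z_{\le t},Z_{\ge t+n})$ and the product of its two marginals. It is not used in Theorem 1.

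## 3. EnbPI Algorithm

Each index $i$ has an exclusion set $N_i\ni i$.

**Algorithm 1** (`EnbPI` at time $T+1$)

1. Draw $B$ independent bags of training indices, and fit the base learner on each.
2. For $i\le T$, form $\hat f_{-i}$ by applying an aggregation function $\phi$ to the models whose bags miss $N_i$. If there are none, use one extra model whose bag is drawn conditionally on missing $N_i$.
3. Aggregate the models into a center $\hat f_{-(T+1)}$, and return $\hat f_{-(T+1)}(X_{T+1})\pm q(k)$.

All bags and random seeds are collected in a variable $\omega$ independent of the data. The base learner is any measurable procedure. We consider three resampling schemes.

(1) *Ordinary bootstrap* (Xu and Xie, 2021). A bag consists of $T$ indices drawn with replacement, and $N_i=\{i\}$.

(2) *Block bootstrap* (Xu and Xie, 2023). The indices are split into $K$ consecutive blocks. A bag consists of $K$ blocks drawn with replacement, and $N_i$ is the block of $i$.

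(3) *Buffered bootstrap.* For an integer $\ell\ge1$, put $K=\lfloor (T+1)/\ell\rfloor-1$ and split $\{1,\dots,K\ell\}$ into consecutive blocks of length $\ell$. A bag consists of $K$ blocks drawn with replacement, and $N_i=\{j:|j-i|<\ell\}$. For $\ell=1$ this is the ordinary bootstrap. The buffer follows Burman et al. (1994) and Jiang et al. (2026).

## 4. Theoretical Analysis

Let $H(c)=\mathbb P(|\epsilon_1|\le c)$, which is $2L$-Lipschitz. Then $U_i=H(|\epsilon_i|)$ is uniform on $[0,1]$. Define

$$\hat F(c)=\operatorname{avg}_i\mathbf 1\{\hat\epsilon_i\le c\},\qquad \tilde F(y)=\operatorname{avg}_i\mathbf 1\{U_i\le y\}.$$

The oracle interval centered at $f(X_{T+1})$ misses when $U_{T+1}>\gamma$, which has probability exactly $\alpha$. We bound the probability that `EnbPI` and the oracle disagree, that is, the probability of

$$\mathcal D=\{\hat p_{T+1}\le\alpha\}\,\triangle\,\{U_{T+1}>\gamma\}.$$

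Proofs are in Section 6.

### 4.1. Main Result

**Assumption 1** (Mixing errors). *The errors are stationary and $\sum_{n\ge1}a(n)\le M$.*

**Lemma 1.** *Under Assumption 1, for all $y\in[0,1]$, $u>0$ and $A\in\sigma(\epsilon_{T+1})$,*

$$\mathbb P\big(A\cap\{|\tilde F(y)-y|\ge2u\}\big)\le\frac{1+M}{T}\Big(\frac{2\,\mathbb P(A)}{u^2}+\frac1u\Big).$$

**Assumption 2** (Estimation error). *Almost surely, $\mathbb E[\operatorname{avg}_i e_i^2\mid\epsilon_{T+1}]\le\delta^2$ and $\mathbb E[e_{T+1}^2\mid\epsilon_{T+1}]\le\delta^2$.*

This is implied by the assumption of Xu and Xie (2023), which is $\operatorname{avg}_i e_i^2\le\delta^2$ and $|e_{T+1}|\le\delta$. The 2021 statement has no condition at time $T+1$, but one is needed, as the first example in Section 6.3 shows.

**Assumption 3** (No interpolation). *There are constants $\Lambda\ge L$ and $\theta\ge0$, and events $E_1,\dots,E_T$, possibly on an enlarged probability space, such that:*

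*(i) $\mathbb P(E_i\cap\{\epsilon_i\in\cdot\,\}\mid e_i,\epsilon_{T+1})$ has a Lebesgue density bounded by $\Lambda$;*

*(ii) the fraction $\rho=\operatorname{avg}_i\mathbf 1_{E_i^c}$ satisfies $\mathbb P(\rho>\theta)\le\theta$.*

In the simplest case every $E_i$ is the whole space and $\theta=0$. The assumption is then a conditional form of the Lipschitz condition on $F$.

**Lemma 2.** *Let $u>0$ and $H(c)=x\in(0,1)$. Under Assumptions 2 and 3 there is a random variable $D\ge0$ such that*

$$\tilde F(x-u)-D-\rho\le\hat F(c)\le\tilde F(x+u)+D+\rho,\qquad \mathbb P(D\ge u\mid\epsilon_{T+1})\le\frac{8\Lambda L\delta^2}{u^2}.$$

*Under Assumption 2 alone, the same holds with $\rho=0$ and the probability bound $4L^2\delta^2/u^3$.*

**Theorem 1** (Coverage gap). *Under Assumptions 1 and 2, for every $T$, $\alpha$, base learner, $\phi$ and $B$,*

$$\mathrm{Gap}\le\mathbb P(\mathcal D)\le50\sqrt{\frac{1+M}{T}}+43\,(L\delta)^{2/3}. \tag{2}$$

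*If Assumption 3 also holds, then*

$$\mathrm{Gap}\le\mathbb P(\mathcal D)\le50\sqrt{\frac{1+M}{T}}+118\sqrt{\Lambda L}\;\delta+13\,\theta. \tag{3}$$

Three comments are in order.

(1) For fixed $\Lambda$ and $\theta=0$, a learner with $\delta=O(T^{-1/2})$ has gap $O(T^{-1/2})$. The earlier bounds give at best $T^{-1/3}$, even for independent errors.

(2) Suppose $\epsilon_{T+1}$ is independent of $\mathcal F=\sigma(Z_{\le T},X_{T+1},\omega)$. Then Assumption 2 is an ordinary bound on mean squared error. Moreover $\mathbb E|\mathbb P(\hat p_{T+1}\le\alpha\mid\mathcal F)-\alpha|\le\mathbb P(\mathcal D)$, so the theorem also controls conditional coverage.

(3) The order $T^{-1/2}$ is optimal for $\mathbb P(\mathcal D)$. With independent errors and $\delta=0$, this probability equals $\mathbb E|U_{(k)}-\gamma|$, where $U_{(k)}$ is a uniform order statistic.

**Remark 1** (Why we work at a fixed level). *The uniform distance between $\hat F$ and $\tilde F$ can be of order $\delta^{2/3}$ even under Assumption 3. Take i.i.d. errors uniform on $[0,1]$. Let $e_i=-u$ if $(-\sum_{j\le T,\,j\ne i}\epsilon_j)\bmod 1\le u$, and $e_i=0$ otherwise. Then $\Lambda=1$ and $\delta^2=u^3$. The shifted points are those in one random arc of length $u$. At least half of them cross a common threshold, so $\mathbb E\sup_c|\hat F(c)-\tilde F(c)|\ge\delta^{2/3}/2$. The gain in (3) comes from the fact that such a distortion is unlikely to sit at the prescribed level. Modular sums were used for conformal counterexamples by Bian and Barber (2023).*

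### 4.2. Discussions on Assumptions

Call the features *exogenous* if the sequence $(X_t)$ is independent of the sequence $(\epsilon_t)$. Such features may otherwise be arbitrary.

**Corollary 1** (Exogenous features). *Let the features be exogenous. For every base learner and each resampling scheme, Assumption 3 holds with $\theta=0$ and $\Lambda=\max\{L,\Lambda_0\}$ in the following cases.*

*(a) The errors are independent, and $\Lambda_0=L$.*

*(b) The errors are jointly Gaussian, their covariance matrix has all eigenvalues at least $\lambda>0$, and $\Lambda_0=(2\pi\lambda)^{-1/2}$.*

*(c) The errors form a causal autoregression $\epsilon_t=\sum_{j=1}^p\psi_j\epsilon_{t-j}+\xi_t$, the log-density of the i.i.d. innovations is $c_0$-Lipschitz, and $\Lambda_0=c_0(1+\sum_j|\psi_j|)/2$.*

*In these cases Assumptions 1 and 2 give $\mathrm{Gap}=O(T^{-1/2}+\delta)$.*

Case (b) includes invertible Gaussian ARMA processes. Case (c) includes Laplace, logistic and Student innovations.

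Lagged responses are not exogenous, since $X_{i+1}$ can reveal $Y_i$ to a model that omits only $Z_i$. The block bootstrap removes this problem for most indices.

**Corollary 2** (Lagged features). *Suppose that each $\epsilon_i$ has a conditional density at most $L$ given $X_i$. Under the block bootstrap, for every base learner and integer $\tau\ge1$, Assumption 3 holds with*

$$\Lambda=L,\qquad \theta=2K\tau/T+\sqrt{6\beta(\tau)}.$$

*If $\beta$ decays geometrically and $K\le\sqrt T/\log T$, then Assumptions 1 and 2 give $\mathrm{Gap}=O(T^{-1/2}+\delta)$.*

The smaller of the two estimation terms in Theorem 1 is the true worst case. We rescale so that $L=1$.

**Theorem 2** (Lower bound). *Put $\alpha_0=\min\{\alpha,1-\alpha\}/2$ and $c_\alpha=\min\{1/182,\sqrt{\alpha_0}\}$. Let $T\ge2$, $B\ge1$, $\Lambda\ge1$ and $0<\delta\le\alpha_0^{3/2}$. Let the errors be i.i.d. uniform on $[0,1]$, and use the ordinary bootstrap with mean aggregation. There are a base learner and features, depending only on time and past responses, with the following properties. Surely $\operatorname{avg}_i e_i^2\le\delta^2$ and $|e_{T+1}|\le\delta$, Assumption 3 holds with this $\Lambda$ and $\theta=0$, and*

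$$\mathrm{Gap}\ge c_\alpha\min\{\delta^{2/3},\sqrt\Lambda\,\delta\}-T^{-1/2}.$$

Taking $\Lambda=\delta^{-2/3}$ shows that the exponent $2/3$ is optimal under the assumptions of Xu and Xie alone.

### 4.3. A Second-Order Rate under Mean Aggregation

Theorem 1 does not use the fact that the predictors are averages of many models. Exploiting this improves the exponent again.

Let $g_i$ be the prediction at $X_i$ of one model whose bag is conditioned to miss $N_i$. Let $v_i=\operatorname{Var}(g_i\mid Z)$, where $Z$ denotes all the data. Define

$$\sigma^2=\operatorname{avg}_i\mathbb Ev_i+\mathbb Ev_{T+1},\qquad \bar\delta^2=\operatorname{avg}_i\mathbb E(g_i-f(X_i))^2+\mathbb E(g_{T+1}-f(X_{T+1}))^2 .$$

Thus $\bar\delta$ is the estimation error of a single bootstrap model, and $\sigma\le\bar\delta$.

**Theorem 3** (Mean aggregation). *Use the buffered bootstrap with $K\ge20$. Let $\phi$ be the mean, and let $\hat f_{-(T+1)}$ be the mean of all $B$ models. Suppose that $\epsilon_i$ is independent of $X_i$ for each $i$. Then, for every base learner,*

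$$\mathrm{Gap}\le\frac{3\ell}{T}+14\beta(\ell)+64\Big[L^2\sigma^2\Big(\frac\ell T+\frac1B\Big)\Big]^{1/3}+R,$$

*where one may take*

*(a) $R=L'\bar\delta^2$, if $F$ has an even, $L'$-Lipschitz density;*

*(b) $R=0$, if the $X_i$ are identically distributed.*

**Corollary 3** (Quadratic rate). *In case (a),*

$$\mathrm{Gap}\le46\sqrt{\ell/T+1/B}+14\beta(\ell)+(22L^2+L')\,\bar\delta^2 .$$

*For exogenous features, $\beta$ may be replaced by the $\beta$-mixing coefficient of the errors alone.*

With independent errors and exogenous features we may take $\ell=1$, the ordinary bootstrap. If $B\ge T$ and $\bar\delta=O(T^{-1/4})$, the gap is then $O(T^{-1/2})$, against $T^{-1/6}$ from the earlier bound. Under geometric $\beta$-mixing, $\ell\asymp\log T$ gives $O(\sqrt{\log T/T})$. Case (b) is a by-product of the proof and needs no consistency.

The exponent $2$ cannot be raised. Take i.i.d. standard normal errors, $f=0$ and $X_t=t$. Let every model predict $0$ up to time $T$ and $\bar\delta$ at time $T+1$. With $z=\Phi^{-1}(1-\alpha/2)$, the coverage tends as $T\to\infty$ to

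$$\Phi(z+\bar\delta)+\Phi(z-\bar\delta)-1=\gamma-z\Phi'(z)\bar\delta^2+O(\bar\delta^4).$$

## 5. Conclusion

Estimation error enters the coverage of `EnbPI` with exponent $2/3$ when an error can be interpolated from the remaining data, and with exponent $1$ when it cannot. For large averaged ensembles with smooth symmetric noise, the exponent is $2$. Each exponent is attained.

The constants have not been optimized. Our results concern a prescribed quantile level, so they do not cover the data-dependent choice of levels in Xu and Xie (2023). We also do not know whether the dependence on $B$ in Theorem 3 is optimal.

## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49(1).

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

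Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17(2).

Burman, P., Chow, E., and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika*, 81(2).

Chernozhukov, V., Wüthrich, K., and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*, PMLR 75.

Jiang, H., Barber, R. F., Pananjady, A., and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Kim, B., Xu, C., and Barber, R. F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. *NeurIPS*.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523).

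Oliveira, R. I., Orenstein, P., Ramos, T., and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *Journal of Machine Learning Research*, 25.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, 51(1).

Xu, C. and Xie, Y. (2021). Conformal prediction interval for dynamic time-series. *ICML*, PMLR 139.

Xu, C. and Xie, Y. (2023). Conformal prediction for time series. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(10). arXiv:2010.09107.

Zhai, P. S., Cheng, M., and Wu, W. B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

# Appendix

## 6. Additional Derivations

### 6.1. Proof of Main Lemmas and Theorem 1

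**Proof of Lemma 1.** We separate the test point by deleting the latest observations, as in Barber and Pananjady (2025). Here the number deleted depends on $u$.

We may assume $u<1$. Put $n=\lfloor uT\rfloor$ and $S=T^{-1}\sum_{i\le T-n}(\mathbf 1\{U_i\le y\}-y)$. Then $|\tilde F(y)-y-S|\le u$, so $|\tilde F(y)-y|\ge2u$ implies $|S|\ge u$.

Indicators at lag $j$ have covariance at most $a(j)$, so $\mathbb ES^2\le(1/4+2M)/T$. Since $a$ is non-increasing, $a(n+1)\le M/(n+1)\le M/(uT)$. Therefore

$$\mathbb P(A\cap\{|S|\ge u\})\le\mathbb P(A)\,\frac{1/4+2M}{Tu^2}+\frac{M}{uT}. \qquad\square$$

**Proof of Lemma 2.** Define

$$D=\operatorname{avg}_i\mathbf 1_{E_i}\,\mathbf 1\big\{2L|e_i|>u,\ \big||\epsilon_i|-c\big|\le|e_i|\big\}.$$

Suppose $\hat\epsilon_i\le c$ and $U_i>x+u$. Then $c<|\epsilon_i|\le c+|e_i|$ and $u<U_i-H(c)\le2L|e_i|$.

Suppose instead $\hat\epsilon_i>c$ and $U_i\le x-u$. Then $c-|e_i|<|\epsilon_i|<c$ and $u\le H(c)-U_i<2L|e_i|$.

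In both cases $i$ is counted in $D$ unless $E_i$ fails. This proves the two inequalities for $\hat F(c)$.

Given $e_i$, the condition $||\epsilon_i|-c|\le|e_i|$ confines $\epsilon_i$ to a set of measure at most $4|e_i|$. By Assumptions 2 and 3,

$$\mathbb E[D\mid\epsilon_{T+1}]\le\operatorname{avg}_i\mathbb E\big[4\Lambda|e_i|\mathbf 1\{2L|e_i|>u\}\mid\epsilon_{T+1}\big]\le\frac{8\Lambda L\delta^2}{u}.$$

Without Assumption 3, let every $E_i$ be the whole space. Then

$$\mathbb E[D\mid\epsilon_{T+1}]\le\operatorname{avg}_i\mathbb P(2L|e_i|>u\mid\epsilon_{T+1})\le4L^2\delta^2/u^2.$$

Markov's inequality finishes both cases. $\square$

**Proof of Theorem 1.** Since $\mathbb P(U_{T+1}>\gamma)=\alpha$, we have $\mathrm{Gap}\le\mathbb P(\mathcal D)$. Put $s^2=(1+M)/T$. When proving (2), set $\rho=\theta=0$.

For $u>0$ with $u\ge\theta$, define the shells

$$A_\pm(u)=\{6u\le\pm(U_{T+1}-\gamma)<12u\}.$$

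Each has probability at most $6u$. Fix a non-empty shell. Then $u\le1/6$ and $x=\gamma\pm5u\in(0,1)$. Choose $c$ with $H(c)=x$, take $D$ from Lemma 2, and put $y=\gamma\pm4u$. Suppose that

$$\rho\le\theta,\qquad 2L|e_{T+1}|<u,\qquad D<u,\qquad|\tilde F(y)-y|<2u. \tag{4}$$

On $A_-(u)$ we have $H(\hat\epsilon_{T+1})<U_{T+1}+u\le x$, so $\hat\epsilon_{T+1}<c$. Lemma 2 gives $\hat F(c)<y+4u=\gamma$, so $c<q(k)$. On $A_+(u)$ we likewise have $\hat\epsilon_{T+1}>c$ and $\hat F(c)>y-4u=\gamma$, so $q(k)\le c$. In both cases $\mathcal D$ does not occur.

Hence on $\mathcal D\cap A_\pm(u)\cap\{\rho\le\theta\}$, one of the last three conditions in (4) fails. Assumption 2 gives $\mathbb P(2L|e_{T+1}|\ge u\mid\epsilon_{T+1})\le4L^2\delta^2/u^2$. Let $\pi(u)$ be the probability bound in Lemma 2. Together with Lemma 1, these give

$$\mathbb P\big(\mathcal D\cap A_\pm(u)\cap\{\rho\le\theta\}\big)\le\frac{13s^2+24L^2\delta^2}{u}+6u\,\pi(u). \tag{5}$$

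The shells with $u=2^ju_0$, $j\ge0$, cover everything except $\{|U_{T+1}-\gamma|<6u_0\}$. That event has probability at most $12u_0$.

Under Assumption 3, the right side of (5) is at most $(13s^2+72\Lambda L\delta^2)/u$. Summing over $j$ and both signs,

$$\mathbb P(\mathcal D)\le\theta+12u_0+\frac{52s^2+288\Lambda L\delta^2}{u_0}.$$

The choice $u_0=2s+5\sqrt{\Lambda L}\,\delta+\theta$ gives (3).

Without Assumption 3, the right side of (5) is at most $13s^2/u+28L^2\delta^2/u^2$, because $u\le1/6$. Thus

$$\mathbb P(\mathcal D)\le12u_0+\frac{52s^2}{u_0}+\frac{75L^2\delta^2}{u_0^2}.$$

The choice $u_0=2s+2(L\delta)^{2/3}$ gives (2). $\square$

### 6.2. Corollaries for Exogenous and Lagged Features

By the tower property, it suffices to check Assumption 3(i) given any $\sigma$-field for which $e_i$ and $\epsilon_{T+1}$ are measurable.

**Proof of Corollary 1.** Both $e_i$ and $\epsilon_{T+1}$ are functions of $\omega$, the features and $(\epsilon_j)_{j\le T+1,\,j\ne i}$. By exogeneity, we need only bound the density of $\epsilon_i$ given the other errors.

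Case (a) is immediate. In case (b), let $\Sigma$ be the covariance matrix. The conditional law is Gaussian with variance $1/(\Sigma^{-1})_{ii}\ge\lambda$.

In case (c), condition also on $\epsilon_{1-p},\dots,\epsilon_0$, and let $p_\xi$ be the innovation density. The conditional density $p_i$ of $\epsilon_i$ is proportional to $\prod_{t=1}^{T+1}p_\xi(\epsilon_t-\sum_j\psi_j\epsilon_{t-j})$. Its logarithm is therefore $2\Lambda_0$-Lipschitz. For every $x$, this gives $1\ge p_i(x)\int e^{-2\Lambda_0|y|}dy=p_i(x)/\Lambda_0$. $\square$

**Lemma 3** (Decoupling). *Suppose that $\epsilon_i$ has a conditional density at most $L$ given $X_i$. Let $O_i=(Z_j)_{|j-i|\ge\tau}$.*

*(a) The law of $(Z_i,O_i)$ is within $3\beta(\tau)$ in total variation of the product of its marginals.*

*(b) There is an event $E_i$ with $\mathbb P(E_i^c)\le6\beta(\tau)$ such that $\mathbb P(E_i\cap\{\epsilon_i\in\cdot\,\}\mid X_i,O_i,\omega)$ has a density at most $L$.*

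*Proof.* (a) Cutting twice shows that the law of $(Z_{\le i-\tau},Z_i,Z_{\ge i+\tau})$ is within $2\beta(\tau)$ of the product of its three marginals. Restoring the joint law of the two outer parts costs at most another $\beta(\tau)$.

(b) Let $P$ be the law of $(Z_i,O_i)$ and $Q$ the product law in (a). Define $Q'$ by drawing $(X_i,O_i)$ from its true law, and then drawing $Y_i$ from its conditional law given $X_i$ alone.

The laws $Q$ and $Q'$ arise by applying the same kernel to two laws of $(X_i,O_i)$ at distance at most $3\beta(\tau)$. Hence $P$ and $Q'$ are within $6\beta(\tau)$.

Let $E_i$ be the event that an independent uniform variable is at most $\frac{d(P\wedge Q')}{dP}(Z_i,O_i)$. Then $\mathbb P(E_i^c)\le6\beta(\tau)$. The law of $(Z_i,O_i)$ restricted to $E_i$ is $P\wedge Q'\le Q'$. Since $P$ and $Q'$ give $(X_i,O_i)$ the same law and $\omega$ is independent, the density bound follows. $\square$

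**Proof of Corollary 2.** All but at most $2K\tau$ indices $i\le T$ are at distance at least $\tau$ from every index outside their block, including $T+1$. For these, $e_i$ and $\epsilon_{T+1}$ are functions of $(X_i,O_i,\omega)$, and we take $E_i$ from Lemma 3. For the others take $E_i=\emptyset$. Markov's inequality gives $\mathbb P(\rho>\theta)\le\sqrt{6\beta(\tau)}\le\theta$. For the last claim, let $\tau$ be a large multiple of $\log T$. $\square$

### 6.3. Proof of Theorem 2

Take $f=0$. Let $\epsilon_{(k)}$ be the $k$-th smallest of $\epsilon_1,\dots,\epsilon_T$. Its mean is within $1/(T+1)$ of $\gamma$, and its variance is at most $1/(4T)$. Hence $\mathbb E|\epsilon_{(k)}-\gamma|\le T^{-1/2}$.

**Case $\Lambda<1/\alpha_0$.** Let $X_t=t$. Let every model predict $0$ up to time $T$ and $-\delta$ at time $T+1$. The assumptions hold, and the coverage is

$$\mathbb E(\epsilon_{(k)}-\delta)_+\le\gamma-\delta+T^{-1/2}.$$

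Since $\delta\ge\sqrt{\alpha_0\Lambda}\,\delta$, the claim follows.

**Case $\Lambda\ge1/\alpha_0$.** Put

$$w=\max\{1/\Lambda,\delta^{2/3}\},\qquad d=\frac{\delta}{\sqrt{2w}}=\frac{\min\{\delta^{2/3},\sqrt\Lambda\,\delta\}}{\sqrt2},\qquad x=\gamma-\frac d{32},\qquad W=(x,x+w].$$

Then $d\le w\le\alpha_0\le x$ and $W\subset[0,1]$.

Let $\chi_t=1$ if $Y_t\in W$ and at most $2wT$ of $Y_1,\dots,Y_t$ lie in $W$. Otherwise, and for $t=0$, let $\chi_t=0$. The features are $X_t=(t,\chi_{t-1})$. At a feature with time stamp $i$, a model predicts $d\chi_i$ if its bag contains the point $i+1$, from which it reads $\chi_i$. Otherwise it predicts $0$.

Thus $e_{T+1}=0$ and $e_i=d\chi_i\pi_i$, where $\pi_i$ is the fraction of the models in $\hat f_{-i}$ whose bag contains $i+1$. So $\operatorname{avg}_ie_i^2\le2wd^2=\delta^2$ surely. Given $\omega$, the other errors and $\mathbf 1\{\epsilon_i\in W\}$, the error $\epsilon_i$ has density at most $1/w\le\Lambda$. Hence Assumption 3 holds with $\theta=0$.

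Since $128\sqrt2<182$, it remains to show $\mathrm{Gap}\ge d/128-T^{-1/2}$. We may assume $d>128\,T^{-1/2}$, which forces $T>128^2$.

For $i<T$ we have $\mathbb E\pi_i=1-(1-\frac1{T-1})^T\ge1-e^{-1}$, so $\mathbb P(\pi_i\ge1/4)\ge0.509$. The set $\mathcal R=\{i:\pi_i\ge1/4\}$ depends only on $\omega$, and $\mathbb E|\mathcal R|\ge T/2$. Therefore $\mathbb P(|\mathcal R|\ge T/4)\ge1/3$.

Fix $\omega$ with $|\mathcal R|\ge T/4$, and let

$$N=\sum_{i\le T}\mathbf 1\big\{\epsilon_i\le x+\tfrac d4\mathbf 1\{i\in\mathcal R\}\big\}.$$

This sum has mean at least $T(\gamma+d/32)$ and variance at most $T/4$. By Chebyshev's inequality, $\mathbb P(N<\gamma T)\le256/(Td^2)$. Similarly, more than $2wT$ training responses lie in $W$ with probability at most $1/(wT)\le1/(Td^2)$.

With probability at least $3/4$ neither event occurs. Then $N\ge k$ and every index counted in $N$ has $\hat\epsilon_i\le x$. Averaging over $\omega$ gives $\mathbb P(q(k)\le x)\ge1/4$.

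Finally, $\hat\epsilon_i\le\epsilon_i$ for all $i$, so $q(k)\le\epsilon_{(k)}$. The test residual is uniform and independent of $q(k)$. The coverage is therefore

$$\mathbb Eq(k)\le\gamma+\mathbb E(\epsilon_{(k)}-\gamma)_+-\frac d{32}\,\mathbb P(q(k)\le x)\le\gamma+T^{-1/2}-\frac d{128}. \qquad\square$$

### 6.4. Proof of Theorem 3 and Corollary 3

Assume $\sigma<\infty$. Write $t=T+1$, $\beta=\beta(\ell)$, $r_i=\hat\epsilon_i$ and $\kappa^2=\sigma^2(\ell/T+1/B)$. Take $O_i$ and $E_i$ from Lemma 3 with $\tau=\ell$.

Let $\mu_j=\mathbb E[g_j\mid Z]$. Let $\mu_{ji}$ be the expected prediction at $X_j$, given $Z$, of a model whose bag is conditioned to miss $N_j\cup N_i$. It is a function of $X_j$ and the data outside $N_j\cup N_i$. Put

$$r_{ji}=|Y_j-\mu_{ji}|,\qquad\Delta_{ji}=|\hat f_{-j}(X_j)-\mu_{ji}|,\qquad\Delta^2=\operatorname{avg}_i\operatorname{avg}_j\mathbb E\Delta_{ji}^2 .$$

Then $|r_j-r_{ji}|\le\Delta_{ji}$.

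The next lemma adapts the covariance argument of Soloff et al. (2024) to overlapping groups of blocks.

**Lemma 4** (Stability). *We have $\Delta^2\le261\kappa^2$ and $\operatorname{avg}_i\mathbb E|\hat f_{-i}(X_t)-\hat f_{-t}(X_t)|\le42\kappa$.*

*Proof.* Condition on $Z$ and fix $j\le t$. Each $N_i$ meets at most three blocks. So a bag conditioned to miss $N_j$ consists of $K$ independent draws from $K'\ge K-3$ blocks.

Let $J_i$ be the set of these blocks that meet $N_i$. Let $A_i$ be the event that the bag misses $J_i$, and put $\zeta_i=\mathbf 1_{A_i}/\mathbb P(A_i)$. Then $\mu_{ji}-\mu_j=\operatorname{Cov}(g_j,\zeta_i)$.

We bound the covariance matrix of $(\zeta_i)_{i\le T}$. Since

$$\mathbb P(A_i)\ge\Big(1-\frac3{K-3}\Big)^K\ge(14/17)^{20}>\frac1{49},$$

every entry is at most $48$ in absolute value. For each $i$, at most $5\ell$ indices $i'$ have $J_{i'}\cap J_i\ne\emptyset$. If $J_i$ and $J_{i'}$ are disjoint, with sizes $n,n'\le3$, then

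$$\operatorname{Cov}(\zeta_i,\zeta_{i'})=\Big(1-\frac{nn'}{(K'-n)(K'-n')}\Big)^K-1\in\Big[-\frac{9K}{(K-6)^2},\,0\Big].$$

As $T\le(K+2)\ell$, every absolute row sum is at most $240\ell+21\ell=261\ell$. The same bound holds for the largest eigenvalue.

Let $z_i=\mu_{ji}-\mu_j$. By Cauchy–Schwarz, $\|z\|^2=\operatorname{Cov}(g_j,\sum_iz_i\zeta_i)\le\sqrt{261\ell v_j}\,\|z\|$. That is,

$$\operatorname{avg}_i(\mu_{ji}-\mu_j)^2\le261\,\ell v_j/T. \tag{6}$$

An unconditioned bag misses $N_j$ with probability at least $0.85^{20}>1/26$. The number $B_j$ of such bags is binomial, so $\mathbb E[1/\max(B_j,1)]\le2\,\mathbb E[1/(B_j+1)]\le52/B$. Given $B_j$, the value $\hat f_{-j}(X_j)$ is a mean of $\max(B_j,1)$ independent copies of $g_j$. It therefore has mean $\mu_j$ and variance at most $52v_j/B$. With (6), this proves the first claim.

Similarly, $\hat f_{-i}(X_t)$ has mean $\mu_{ti}$ and variance at most $26\cdot52\,v_t/B$. Here we use that conditioning on an event of probability at least $1/26$ multiplies a variance by at most $26$. Also, $\hat f_{-t}(X_t)$ has mean $\mu_t$ and variance $v_t/B$. By (6) and the triangle inequality, the second quantity in the lemma is at most

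$$\sigma\big(\sqrt{261\ell/T}+38/\sqrt B\big)\le42\kappa. \qquad\square$$

Fix any $u>0$ with $u\ge(L\Delta)^{2/3}$. For any list, let its $m$-th smallest entry be $-\infty$ if $m\le0$, and $+\infty$ if $m$ exceeds its length. Deleting at most $n$ entries turns the $m$-th smallest into a value between the original $m$-th and $(m+n)$-th smallest.

Let $(X_i',Y_i')$ be a copy of $Z_i$ independent of everything else, and define

$$G_i(x)=\mathbb P\big(|Y_i'-\hat f_{-i}(X_i')|\le x\mid Z,\omega\big).$$

This function is $2L$-Lipschitz and depends only on $(O_i,\omega)$.

For $i\le T$, let $q_i(m)$ be the $m$-th smallest of $(r_{ji})_{j\le T,\,j\notin N_i}$. It depends only on $O_i$. Put

$$C(m)=\operatorname{avg}_i\mathbb EG_i(q(m)),\qquad C^*(m)=\operatorname{avg}_i\mathbb EG_i(q_i(m)).$$

The next proof counts pairs of leave-two-out residuals, an idea from Barber et al. (2021). We count only pairs whose residuals are also close to each other, which the density bound makes rare.

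**Lemma 5** (Counting). *For $m\le T$, we have $C^*(m)\ge m/T-9\beta-6u$. For $m\ge1$, we have $C^*(m)\le(m+2\ell-2)/T+9\beta+6u$.*

*Proof.* Put $h=u/L$. Call $i\le T$ *good* if $E_i$ occurs. Let $n_0$ be the number of other indices, so that $\mathbb En_0\le6\beta T$. Let $\mathcal P$ be the set of unordered pairs of good indices with

$$|i-j|\ge\ell,\qquad\max(\Delta_{ij},\Delta_{ji})>h,\qquad|r_i-r_j|\le\max(\Delta_{ij},\Delta_{ji}).$$

Order such a pair so that $\Delta_{ji}\ge\Delta_{ij}$. Then $E_j$ occurs, $\Delta_{ji}>h$, and $|r_j-r_{ij}|\le2\Delta_{ji}$.

The quantities $r_{ij}$, $\Delta_{ji}$ and $\hat f_{-j}(X_j)$ are functions of $(X_j,O_j,\omega)$. Given these variables, the last inequality confines $\epsilon_j$ to a set of measure at most $8\Delta_{ji}$. By Lemma 3(b), the ordered pair has probability at most $8L\,\mathbb E[\Delta_{ji}\mathbf 1\{\Delta_{ji}>h\}]$. Thus $\mathbb E|\mathcal P|\le8LT^2\Delta^2/h\le8T^2u^2$, and

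$$\mathbb E\big(n_0+\sqrt{2|\mathcal P|}\big)\le(6\beta+4u)T. \tag{7}$$

Let $1\le m\le T$. Rank the good indices by increasing $r_i$, breaking ties arbitrarily. Let $I$ be the set of good $i$ with $\operatorname{rank}(i)\le m-n_0$ and $r_i>q_i(m)+h$.

For $i\in I$, at least $m$ indices $j\notin N_i$ satisfy $r_{ji}<r_i-h$. At least $m-n_0-\operatorname{rank}(i)+1$ of them are good and ranked above $i$. Each of these satisfies $r_{ji}+h<r_i\le r_j$, so $\{i,j\}\in\mathcal P$.

The numbers $m-n_0-\operatorname{rank}(i)+1$ are distinct positive integers, and no pair is counted twice. Hence $|\mathcal P|\ge|I|^2/2$, and

$$\#\{i:r_i\le q_i(m)+h\}\ge m-n_0-\sqrt{2|\mathcal P|}.$$

By the Lipschitz bound and Lemma 3(a),

$$\mathbb EG_i(q_i(m))\ge\mathbb P(r_i\le q_i(m)+h)-2u-3\beta.$$

Averaging and using (7) proves the first claim, which is trivial for $m\le0$.

For the second claim, put $m'=T-m-2\ell+2$. We may assume $m'\ge1$. For each $i$, at least $m'$ indices $j\notin N_i$ have $r_{ji}\ge q_i(m)$. The same count with the order reversed gives

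$$\#\{i:r_i\ge q_i(m)-h\}\ge m'-n_0-\sqrt{2|\mathcal P|}.$$

Now combine (7) with $\mathbb EG_i(q_i(m))\le\mathbb P(r_i<q_i(m)-h)+2u+3\beta$. $\square$

**Proof of Theorem 3.**

*Step 1: comparing $C$ with $C^*$.* Let $\tilde q_i(m)$ be the $m$-th smallest entry of the list of length $T$ containing $r_{ji}$ for $j\notin N_i$ and $r_j$ for $j\in N_i$. Put $\tilde C(m)=\operatorname{avg}_i\mathbb EG_i(\tilde q_i(m))$. Since $|N_i|\le2\ell-1$,

$$C^*(m-2\ell+1)\le\tilde C(m)\le C^*(m).$$

Sorting does not increase Euclidean distance, so $\sum_{m=1}^T(q(m)-\tilde q_i(m))^2\le\sum_j\Delta_{ji}^2$. Also $C=\tilde C$ outside $\{1,\dots,T\}$. By Jensen's inequality,

$$\sum_{m\in\mathbb Z}(C(m)-\tilde C(m))^2\le4L^2\Delta^2T\le4u^3T.$$

Let $n=\lceil uT\rceil$. Any $n$ consecutive integers then contain one at which $|C-\tilde C|\le2u$. Both functions are non-decreasing, so

$$C^*(m-n-2\ell+2)-2u\le C(m)\le C^*(m+n-1)+2u. \tag{8}$$

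*Step 2: the test point.* Let $q^\circ(m)$ be the $m$-th smallest of $r_1,\dots,r_{t-\ell}$. Then

$$q(k-\ell+1)\le q^\circ(k-\ell+1)\le q(k)\le q^\circ(k)\le q(k+\ell-1).$$

The values $q^\circ(m)$ and all the models depend only on $(Z_{\le t-\ell},\omega)$. In an event involving only these and $Z_t$, replacing $Z_t$ by an independent copy costs at most $\beta$. With $\eta=\operatorname{avg}_i\mathbb E\sup_x|G_i(x)-G_t(x)|$, we get

$$C(k-\ell+1)-\eta-\beta\le\mathbb P(r_t<q(k))\le\mathbb P(r_t\le q(k))\le C(k+\ell-1)+\eta+\beta.$$

Insert (8) and Lemma 5, using $\gamma T\le k\le\gamma T+1$ and $n\le uT+1$. This gives $\mathrm{Gap}\le3\ell/T+10\beta+9u+\eta$. Let $u$ decrease to $(L\Delta)^{2/3}$ and apply Lemma 4:

$$\mathrm{Gap}\le3\ell/T+10\beta+58(L\kappa)^{2/3}+\eta. \tag{9}$$

*Step 3: bounding $\eta$.* Put $e_i'=\hat f_{-i}(X_i')-f(X_i')$. For $x\ge0$, the value $G_i(x)$ is the average over $X_i'$ of $F(x+e_i')-F(-x+e_i')$.

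In case (a) we use the second-order cancellation observed by Lei et al. (2018). By symmetry,

$$|F(x+e)-F(-x+e)-H(x)|=|F(x+e)+F(x-e)-2F(x)|\le\min\{1,L'e^2\}.$$

Replacing $X_i'$ by $X_i$ in this bounded quantity costs at most $3\beta$ for $i\le T$, and at most $\beta$ for $i=t$. Jensen's inequality gives $\mathbb Ee_i^2\le\mathbb E(g_i-f(X_i))^2$. Comparing both $G_i$ and $G_t$ with $H$ therefore yields $\eta\le L'\bar\delta^2+4\beta$. With (9), this proves (a).

In case (b), all the $G_i$ can be computed from one copy $X'$. Moving the center of an interval by $e$ changes its $F$-probability by at most $\min\{1,L|e|\}$. Replacing $X'$ by $X_t$ costs at most $\beta$, so Lemma 4 gives $\eta\le\beta+42L\kappa$.

We may assume $58(L\kappa)^{2/3}\le1$, since otherwise the claim is trivial. Then $42L\kappa\le6(L\kappa)^{2/3}$, and (9) proves (b). $\square$

**Proof of Corollary 3.** Put $\varrho=\ell/T+1/B$. The arithmetic–geometric mean inequality gives $(L^2\sigma^2\varrho)^{1/3}\le(L^2\sigma^2+2\sqrt\varrho)/3$. The bound follows from Theorem 3(a), since $\sigma\le\bar\delta$ and $\ell/T\le\sqrt\varrho$.

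For exogenous features, apply this bound conditionally on the whole feature sequence. The conditional $\beta$-mixing coefficients are those of the errors. The bound is affine in the conditional value of $\bar\delta^2$, so averaging over the features completes the proof. $\square$
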